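\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{{\mathbb E}}

\title{Secretive Coded Caching over Many Rounds: Key Recycling and the Limits of Exploiting Common Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In secretive coded caching, a server with $N$ files serves $K$ users, and no user may learn anything about a file it has not demanded. When all demands arrive together, any cache of $M>1$ files gives a rate that is bounded independently of $K$. We ask how much of this gain survives when the demands arrive in $T$ rounds. Each user demands at most once, users hear every round and do not collude, and files may be arbitrarily long. Repeating a known scheme with fresh keys needs $M\geq T$. We give a linear scheme that recycles its keys, and whose total rate is bounded independently of $K$ for every $T$ and every $M>1$. For fixed $N$ and $M>1$, we show that the optimal total rate of linear schemes is $\min\{K,(M/(M-1))^T\}^{1+o(1)}$ as $K,T\to\infty$. For arbitrary schemes and $T\leq K$, we show that at most a fraction $6M\sqrt{\log_2(4K/T)/T}$ of the unicast rate $K$ can be saved, even if all users demand the same file. For fixed $N$, $M\geq3$ and $K\geq 8NT$, this determines the best saving within a factor $O(\sqrt{\log K})$. Thus, for a fixed library and a fixed $M>1$, common demands can be exploited with perfect secrecy over order $\log K$ rounds, and no more.
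\end{abstract}

\section{Introduction}
\label{sec1}
A cache network operates in two phases. In the placement phase, the server fills the caches of the users without knowing what they will demand. In the delivery phase, it meets the demands by transmitting over a shared link. Maddah-Ali and Niesen \cite{MaN} showed that a suitable placement lets one coded transmission serve many users with different demands. Yu, Maddah-Ali and Avestimehr \cite{YMA} showed how to lower the rate further when several users demand the same file.

Secretive coded caching was introduced by Ravindrakumar et al.\ \cite{RPKP}. It requires that a user learn nothing about the files it has not demanded. Their scheme stores secret shares of the files and masks each transmission with a one-time key. With $N$ files and caches of size $M>1$, its rate tends to $1+N/(M-1)$ as the number of users $K$ grows. Serving the users one at a time costs $K$. Suthan, Chugh and Krishnan \cite{SCK} asked whether common demands can be exploited in this setting. They observed that the separate keys are what prevents transmissions from being saved, and they studied which keys can be dropped. More recently, Fang, Liu and Kang found the end points of the memory-rate tradeoff \cite{FLK1}, the whole tradeoff for three users \cite{FLK3}, and the rate within a factor $9/2$ when the demands are also private \cite{FLK2}. Inactive users are considered in \cite{CRR}.

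These works all treat a single delivery, and so does the related work on secure groupcast \cite{Sun}, which goes back to broadcast encryption \cite{FN}. But users who want the same file seldom ask for it at the same moment. Without secrecy, demands that arrive over time are studied in \cite{NM}, and $T$ rounds of demands never cost more than $NT$. With secrecy, the first round appears to use up the keys, including those of users who have not yet asked for anything. A similar difficulty was raised for an external eavesdropper in \cite{STC}.

In this work, we study how far common demands can be exploited when they arrive in $T$ rounds and each user demands at most once. Our results on the total rate over all rounds are as follows.
\begin{itemize}
\item Keys can be recycled. For every $M>1$ and every $T$, a linear scheme achieves a total rate that does not depend on $K$ (Theorem \ref{thm:scheme}).
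\item The price is exponential in $T$. For fixed $N$ and $M>1$, the best linear scheme has total rate $\min\{K,(M/(M-1))^T\}^{1+o(1)}$ as $K,T\to\infty$ (Corollary \ref{cor:main}). With enough users, arbitrary schemes also need a rate exponential in $T$, although we prove a smaller exponent for them (Corollary \ref{cor:exp}).
\item For $T\leq K$, no scheme saves more than a fraction $6M\sqrt{\log_2(4K/T)/T}$ of the rate $K$, even when only one file is ever demanded (Theorem \ref{thm:general}). For $M\geq 3$ and $K\geq 8NT$, a fraction of order $\min\{1,M/\sqrt{NT}\}$ can be saved (Theorem \ref{thm:pair}).
\end{itemize}
For instance, fix $M$ and let $T=(\log K)^2$. A round may then contain about $K/(\log K)^2$ users who all want the same file. Even so, sending a separately encrypted copy to each user is asymptotically optimal.

Section \ref{sec2} gives the model and the intuition. Section \ref{sec3} proves the lower bounds. Section \ref{sec4} presents the key recycling scheme, and Section \ref{sec5} presents a scheme for a large number of rounds.

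\textit{Notations:} We write $[n]=\{1,\dots,n\}$, $A\backslash k=A\backslash\{k\}$, $Z_B=(Z_k:k\in B)$ and $X_{\leq\tau}=(X_1,\dots,X_\tau)$. Entropies are measured in units of one file. For $M>1$ we put $\alpha=M/(M-1)$.

\section{Secretive Coded Caching over Many Rounds}
\label{sec2}
The server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits, and private randomness $\Theta$ independent of them. The cache $Z_k$ of user $k\in[K]$ is a function of the files and $\Theta$, and has at most $MF$ bits. We assume $M\geq1$.

\begin{definition}[Demand sequence]
A demand sequence consists of disjoint, possibly empty, sets $U_1,\dots,U_T\subseteq[K]$ and a demand $d_k\in[N]$ for each user in their union. The set $U_\tau$ and its demands become public in round $\tau$. A user outside $U_1\cup\dots\cup U_\tau$ is \textit{idle} after round $\tau$.
\end{definition}

In round $\tau$ the server broadcasts a function $X_\tau$ of the files and $\Theta$, of length $\rho_\tau F$ bits. The function and its length may depend on the demands of rounds $1,\dots,\tau$, but not on later ones.

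\begin{definition}[Secretive scheme]
A scheme is secretive if the following hold for every demand sequence and every $\tau\in\{0,\dots,T\}$:
\begin{align}
H(W_{d_k}\mid Z_k,X_{\leq\tau})&=0 &&\text{if } k\in U_1\cup\dots\cup U_\tau,\label{dec}\\
I(W_{[N]\backslash d_k};Z_k,X_{\leq\tau})&=0 &&\text{if } k\in U_1\cup\dots\cup U_\tau,\label{sec}\\
I(W_{[N]};Z_k,X_{\leq\tau})&=0 &&\text{if $k$ is idle after round $\tau$.}\label{idle}
\end{align}
Its \textit{total rate} $R$ is the maximum of $\rho_1+\dots+\rho_T$ over all demand sequences.
\end{definition}

For $T=1$ and $U_1=[K]$, conditions (\ref{dec}) and (\ref{sec}) are the decoding and perfect secrecy conditions of \cite{RPKP}. A scheme is \textit{linear} if the files and $\Theta$ consist of independent uniform symbols of a finite field, and all caches and transmissions are linear functions of these symbols.

For given $N$ and $M$, let $R^*(K,T)$ be the infimum of $R$ over all file sizes and all secretive schemes. Let $R^{lin}(K,T)$ be the infimum over linear ones. Both are nondecreasing in $T$. Giving each user a private one-time pad shows that $R^*\leq R^{lin}\leq K$.

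\begin{remark}
The property proved in \cite{SCK} is that no uncached share of an undemanded file can be decoded. This is weaker than (\ref{sec}). For example, take $N=K=4$, $t=2$ and distinct demands in that scheme. User $4$ hears an unkeyed sum of three shares, and together with its cache this reveals a nonconstant function of the other three files. We require (\ref{sec}) throughout, and we do not use the results of \cite{SCK}.
\end{remark}

\subsection{Intuition behind this work}
A transmission of \cite{RPKP} has the form $P+\kappa$, where $P$ is a sum of shares and $\kappa$ is a key. Every holder of $\kappa$ loses this key, whether or not it has made a demand. The scheme of \cite{SCK} removes the key from some transmissions. We instead add a second key, and this lets the idle users keep what they have.

\begin{example}
\label{exm1}
Let $K=5$ and $U_1=\{1,2\}$. Suppose that users $1,2,3$ hold a key $\kappa$ and users $1,2,4$ hold a key $\kappa'$. Let $P=s_1+s_2$, where $s_1$ is a share of $W_{d_1}$ held by users $2,3$ and $s_2$ is a share of $W_{d_2}$ held by users $1,3$. The server sends
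\[
P+\kappa+\kappa'.
\]
Users $1$ and $2$ remove both keys and obtain their shares. User $3$ knows $P$ and $\kappa$, so it learns $\kappa'$ and nothing else. For users $4$ and $5$ the transmission is masked by $\kappa$. Afterwards $\kappa'$ is still independent of the shares and the transmission, and it is held by users $1,2,3,4$. The idle users $3$ and $4$ each had one usable key before the round, and each has one after it.
\end{example}

Applied to all keys, this step leaves every idle user with as many keys as before. The total number of keys halves, however, and each key has twice as many idle holders. To last $T$ rounds, the server must therefore begin with a pool of keys whose size is exponential in $T$. The next section shows that an exponential cost is unavoidable.

\section{Lower Bounds on the Total Rate}
\label{sec3}
Both lower bounds use the same random demand sequence. We order the users uniformly at random, independently of the files and $\Theta$. For a batch size $n$, we let $U_\tau$ be the $\tau$-th block of $n$ users in this order, and every demand is for $W_1$. Entropies are computed for a fixed order, and $\E$ averages over the order. Both bounds hold for the average total rate $\sum_\tau\E\rho_\tau$, and hence for $R$.

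Secrecy enters only through the following observation.

\begin{lemma}
\label{lem:unit}
If $k\in U_\tau$ and some user is idle after round $\tau$, then $I(X_\tau;Z_k\mid W_1,X_{<\tau})\geq1$.
\end{lemma}
\begin{IEEEproof}
User $k$ is idle after round $\tau-1$, so $I(W_1;Z_k\mid X_{<\tau})=0$. Therefore
\[
I(X_\tau;Z_k\mid W_1,X_{<\tau})=I(X_\tau,W_1;Z_k\mid X_{<\tau})\geq I(W_1;Z_k\mid X_{\leq\tau})=H(W_1\mid X_{\leq\tau}),
\]
where the last step uses (\ref{dec}). The right side is $1$ by (\ref{idle}) for the idle user.
\end{IEEEproof}

\subsection{Arbitrary schemes}
Example \ref{exm1} shows that a round need not reduce the entropy of any single idle cache. We therefore follow groups of idle users, of all sizes at once. Let
\[
f_\tau(a)=\E\,H(Z_B\mid W_1,X_{\leq\tau}),
\]
where $B$ is a uniformly random set of $a$ users who are idle after round $\tau$. The next lemma says that a cheap round must reduce $f_\tau$ at some group size.

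\begin{lemma}
\label{lem:round}
Let $h$ be a positive integer and $J=\lceil\log_2 n\rceil$. If at least $4hn$ users are idle after round $\tau$, then
\[
\frac{\E\rho_\tau}{n}\geq 1-\frac{M}{2h}-\sum_{j=0}^{J-1}\frac{f_{\tau-1}(4h2^j)-f_\tau(4h2^j)}{2^j}.
\]
\end{lemma}
\begin{IEEEproof}
Write $X=X_\tau$, $Q=(W_1,X_{<\tau})$ and $D(x)=f_{\tau-1}(x+1)-f_{\tau-1}(x)$. Thus $D(x)$ is the average entropy of one cache given $Q$ and $x$ other caches. It is nonincreasing in $x$ and lies in $[0,M]$.

Let $S$ be a uniformly random $m$-subset of $U_\tau$. Let $B$ be a uniformly random set of $a$ users idle after round $\tau$. Define
\[
v(m,a)=\frac1m\,\E\,I(X;Z_S\mid Z_B,Q).
\]
Lemma \ref{lem:unit} gives $v(1,0)\geq1$, and $v(n,a)\leq\E\rho_\tau/n$ for every $a$. We pass from the first quantity to the second by increasing $a$ and $m$ in turn.

The definition of $Q$ depends on the order only through $U_1,\dots,U_{\tau-1}$. Given these sets, both $B$ and $S\cup B$ are uniformly random subsets, of their respective sizes, of the users idle after round $\tau-1$. Hence
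\begin{align}
\Delta(a):=\E\,I(X;Z_B\mid Q)&=f_{\tau-1}(a)-f_\tau(a),\label{delta}\\
v(m,a)&=\frac1m\sum_{x=a}^{a+m-1}D(x)-\frac1m\,\E\,H(Z_S\mid Z_B,Q,X).\label{split}
\end{align}
Note that $\Delta$ is nondecreasing.

\textit{Increasing $a$:} For $B'\subseteq B$, the chain rule gives
\[
I(X;Z_S\mid Z_B,Q)+I(X;Z_B\mid Q)=I(X;Z_S,Z_B\mid Q)\geq I(X;Z_S\mid Z_{B'},Q).
\]
So for $a'\leq a$,
\begin{equation}
v(m,a)\geq v(m,a')-\Delta(a)/m.\label{stepa}
\end{equation}

\textit{Increasing $m$:} Han's inequality \cite{Han} states that the average of $H(Z_S)/m$ over the $m$-subsets $S$ of a fixed set is nonincreasing in $m$. It also holds under any conditioning. So the subtracted term in (\ref{split}) is nonincreasing in $m$. Now let $m<m'\leq2m$. Replacing $m$ by $m'$ lowers the first term of (\ref{split}) by at most $\frac{m'-m}{m'}(D(a)-D(a+2m))$. Therefore
\begin{equation}
v(m',a)\geq v(m,a)-\tfrac12\big(D(a)-D(a+2m)\big).\label{stepm}
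\end{equation}

\textit{Combining the steps:} For $0\leq j<J$, cut the interval $[2h2^j,4h2^j]$ into $h$ intervals of length $2^{j+1}$. One of them, say $[a_j,a_j+2^{j+1}]$, satisfies
\[
D(a_j)-D(a_j+2^{j+1})\leq\frac1h\big(D(2h2^j)-D(4h2^j)\big).
\]
The right sides sum over $j$ to at most $M/h$. The numbers $a_j$ increase with $j$, and $a_j\leq4h2^j$. Put $a_{-1}=0$ and $m_j=\min\{2^j,n\}$. For each $j=0,\dots,J-1$, use (\ref{stepa}) to pass from $(m_j,a_{j-1})$ to $(m_j,a_j)$, and then (\ref{stepm}) to pass to $(m_{j+1},a_j)$. This gives
\[
v(n,a_{J-1})\geq1-\frac{M}{2h}-\sum_{j=0}^{J-1}\frac{\Delta(4h2^j)}{2^j},
\]
and the lemma follows from (\ref{delta}).
\end{IEEEproof}

\begin{theorem}
\label{thm:general}
For all $N\geq1$, $M\geq1$ and $T\leq K$,
\[
R^*(K,T)\geq K\left(1-6M\sqrt{\frac{\log_2(4K/T)}{T}}\right).
\]
\end{theorem}
\begin{IEEEproof}
Let $\ell=\log_2(4K/T)\geq2$. We may assume $6M\sqrt{\ell/T}<1$. Choose
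\[
n=\lceil K/T\rceil,\qquad h=\big\lceil\sqrt{T/(18\ell)}\big\rceil,\qquad t=\max\{0,\lfloor K/n\rfloor-4h\}.
\]
Then $t\leq T$, $n\leq2K/T$, $J\leq\ell-1$, and $K-n(1+4h)\leq nt\leq K$. We let only the first $t$ blocks make demands, so Lemma \ref{lem:round} applies to rounds $1,\dots,t$. When we sum it over these rounds, the differences telescope, and $0\leq f_t(a)\leq f_0(a)\leq aM$. Hence
\[
R\geq nt\Big(1-\frac{M}{2h}\Big)-4hMJn\geq K-\frac{KM}{2h}-n(1+4h+4hMJ).
\]
We have $1+4h+4hMJ\leq1+4hM\ell\leq\frac92hM\ell$. It follows that
\[
1-\frac RK\leq\frac{M}{2h}+\frac{9hM\ell}{T}\leq\sqrt{18}\,M\sqrt{\frac{\ell}{T}}+\frac{9M\ell}{T}.
\]
Since $\sqrt{\ell/T}<1/6$, the last term is at most $\frac32M\sqrt{\ell/T}$. Finally $\sqrt{18}+\frac32<6$.
\end{IEEEproof}

\begin{corollary}
\label{cor:exp}
For all $N$, $T$ and $M\geq1$, we have $\sup_KR^*(K,T)\geq\frac{T}{16}\,2^{T/(144M^2)}$.
\end{corollary}
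\begin{IEEEproof}
Let $\ell_0=T/(144M^2)$. If $\ell_0\geq2$, Theorem \ref{thm:general} with $K=\lfloor T2^{\ell_0-2}\rfloor$ gives $R^*\geq K/2\geq T2^{\ell_0-4}$. Otherwise take $K=T+1$ and $n=1$. Then Lemma \ref{lem:unit} gives $R^*\geq T$, which is enough.
\end{IEEEproof}

\subsection{Linear schemes}
For linear schemes we obtain the exact base of the exponential. We identify each file, cache and transmission with the space of linear forms spanned by its symbols. Dimensions are divided by the number of symbols in a file.

Let $V_\tau$ be the space of all linear forms modulo $W_1+X_1+\dots+X_{\tau-1}$. We keep the names $Z_k$ and $X_\tau$ for the images in $V_\tau$. Lemma \ref{lem:unit} then reads
\begin{equation}
\dim(X_\tau\cap Z_k)\geq1\quad\text{in $V_\tau$, for all }k\in U_\tau.\label{linunit}
\end{equation}
For a set $U$ of $n$ users, a subspace $Y\subseteq V_\tau$ and $\lambda\geq0$, let
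\[
\Lambda_U(Y)=\frac1n\sum_{k\in U}\big(\dim Z_k-\dim(Z_k\cap Y)\big),\qquad
\phi_{U,\lambda}(Y)=\Lambda_U(Y)+\lambda\dim Y.
\]
Thus $\Lambda_U(Y)$ is the average dimension of a cache modulo $Y$. Since $Z\cap(Y+Y')\supseteq(Z\cap Y)+(Z\cap Y')$, each $\phi=\phi_{U,\lambda}$ is submodular:
\[
\phi(Y+Y')+\phi(Y\cap Y')\leq\phi(Y)+\phi(Y').
\]
So $\phi_{U,\lambda}$ has a unique largest minimiser $Y_{U,\lambda}$. Denote its minimum by $G_U(\lambda)$.

The function $G_U$ is a minimum of finitely many affine functions. Hence it is concave, and $G_U'(\lambda)=\dim Y_{U,\lambda}$ at all but finitely many points. Also $G_U(0)=0$ and $G_U\leq M$. For $\lambda\geq1$ we have $G_U(\lambda)=\Lambda_U(0)$, because $\Lambda_U(Y)+\dim Y\geq\Lambda_U(0)$.

Part (a) of the next lemma is the usual monotonicity argument for submodular minimisers \cite{Top}. We shall use it to compare two random batches, in the manner of the stability arguments of learning theory \cite{BE}.

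\begin{lemma}
\label{lem:flag}
(a) The subspace $Y_{U,\lambda}$ is nonincreasing in $\lambda$. If $\tilde U$ is obtained from $U$ by replacing a user $k$ with a user $k'$, then $Y_{\tilde U,\lambda+1/n}\subseteq Y_{U,\lambda}$.

(b) For every subspace $X$,
\[
\int_0^1\dim(X\cap Y_{U,\lambda})\,d\lambda\geq\frac1n\sum_{k\in U}\dim(X\cap Z_k).
\]
\end{lemma}
\begin{IEEEproof}
(a) Let $\phi,\psi$ be two of our functions, with largest minimisers $Y,Y'$. Suppose that $\phi-\psi$ is nondecreasing under inclusion. Then
\[
\psi(Y+Y')-\psi(Y')\leq\phi(Y+Y')-\phi(Y')\leq\phi(Y)-\phi(Y\cap Y')\leq0.
\]
So $Y+Y'$ minimises $\psi$, and $Y\subseteq Y'$. This gives the first claim. For the second, $n(\phi_{\tilde U,\lambda+1/n}-\phi_{U,\lambda})(Y)$ equals a constant plus
\[
\dim(Z_k\cap Y)+\big(\dim Y-\dim(Z_{k'}\cap Y)\big),
\]
and both of these terms are nondecreasing in $Y$.

(b) Let $G^X(\lambda)$ be the minimum of $\phi_{U,\lambda}$ over the subspaces of $X$, attained at $Y'$. By submodularity and the minimality of $Y_{U,\lambda}$, it is also attained at $Y'\cap Y_{U,\lambda}$. So wherever $G^X$ is differentiable, its derivative is $\dim(Y'\cap Y_{U,\lambda})\leq\dim(X\cap Y_{U,\lambda})$. It remains to note that $G^X(1)-G^X(0)=\Lambda_U(0)-\Lambda_U(X)$, which is the right side of the claim.
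\end{IEEEproof}

\begin{theorem}
\label{thm:linear}
Let $N\geq1$, $M>1$ and $K\geq T^2\alpha^T$. Then
\[
R^{lin}(K,T)\geq(M-1)\big(e^{-2}\alpha^{T-1}-1\big).
\]
\end{theorem}
\begin{IEEEproof}
Let $\epsilon=e^2\alpha^{1-T}$. We may assume $\epsilon<1$. Take $n=\lceil T/\epsilon\rceil$. Then $n(T+1)\leq(T+1)^2/\epsilon\leq K$, so there is room for a further block $U_{T+1}$, which stays idle. For $\tau\leq T+1$ define
\[
\gamma_\tau(\lambda)=\E\,G_{U_\tau}(\lambda)\ \ \text{(computed in $V_\tau$)},\qquad
\Psi_\tau=\int_\epsilon^1\gamma_\tau(\lambda)\frac{d\lambda}{\lambda}.
\]
Note that $0\leq\Psi_\tau\leq M\ln(1/\epsilon)$. We show that $\Psi_\tau$ decreases by a definite amount per round, on average.

\textit{Stage 1: Comparing consecutive batches.} Fix $\tau\leq T$ and work in $V_\tau$. Write $U=U_\tau$, $U'=U_{\tau+1}$ and $Y_\lambda=Y_{U,\lambda}$. Put
\[
l(\lambda)=\E\,\Lambda_U(Y_\lambda),\qquad x(\lambda)=\E\dim(X_\tau\cap Y_\lambda).
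\]
By Lemma \ref{lem:flag}(a), $l$ is nondecreasing, with values in $[0,M]$. By Lemma \ref{lem:flag}(b), (\ref{linunit}) and $x(\lambda)\leq\E\rho_\tau$,
\begin{equation}
\int_\epsilon^1x(\lambda)\,d\lambda\geq1-\epsilon\,\E\rho_\tau.\label{xint}
\end{equation}
Choose $k\in U$ and $k'\in U'$ uniformly, and obtain $\tilde U$ from $U$ by replacing $k$ with $k'$. The space $V_\tau$ depends only on $U_1,\dots,U_{\tau-1}$. Given these sets, the pairs $(\tilde U,k')$ and $(U,k)$ have the same distribution. Since $Y_\lambda\supseteq Y_{\tilde U,\lambda+1/n}$, we obtain
\begin{equation}
\E\,\Lambda_{U'}(Y_\lambda)\leq l(\lambda+1/n).\label{gen}
\end{equation}

\textit{Stage 2: One round.} The space $V_{\tau+1}$ is $V_\tau/X_\tau$. When a subspace $Y$ is replaced by its image in $V_{\tau+1}$, the value $\Lambda_{U'}(Y)$ does not increase, and $\dim Y$ falls by $\dim(X_\tau\cap Y)$. Apply this first to $Y_{U',\lambda}$. As $U'$ and $U$ have the same distribution given the earlier batches, we get $\gamma_{\tau+1}\leq\gamma_\tau$.

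Next, use the image of $Y_\lambda$ as a candidate for the minimum at the parameter $\alpha\lambda$. By (\ref{gen}), for all but finitely many $\lambda$,
\begin{align}
\gamma_{\tau+1}(\alpha\lambda)&\leq l(\lambda+1/n)+\alpha\lambda\big(\gamma_\tau'(\lambda)-x(\lambda)\big)\nonumber\\
&=\gamma_\tau(\lambda)+(\alpha-1)\lambda\gamma'_\tau(\lambda)-\alpha\lambda x(\lambda)+\big(l(\lambda+1/n)-l(\lambda)\big).\label{key}
\end{align}
We integrate (\ref{key}) over $[\epsilon,1]$ against $d\lambda/\lambda$. The last bracket is nonnegative, and its integral against $d\lambda$ is at most $M/n$. Together with (\ref{xint}), this bounds the right side by
\[
\Psi_\tau+(\alpha-1)\big(\gamma_\tau(1)-\gamma_\tau(\epsilon)\big)-\alpha+\alpha\epsilon\,\E\rho_\tau+\frac{M}{\epsilon n}.
\]
Since $\gamma_{\tau+1}$ is constant on $[1,\infty)$, the left side becomes
\[
\Psi_{\tau+1}+\gamma_{\tau+1}(1)\ln\alpha-\int_\epsilon^{\alpha\epsilon}\gamma_{\tau+1}(\lambda)\frac{d\lambda}{\lambda}.
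\]
By concavity, $\gamma_{\tau+1}(\lambda)/\lambda$ is nonincreasing. So the last integral is at most $(\alpha-1)\gamma_{\tau+1}(\epsilon)\leq(\alpha-1)\gamma_\tau(\epsilon)$. The terms in $\gamma_\tau(\epsilon)$ cancel, and we are left with
\[
\alpha\leq\Psi_\tau-\Psi_{\tau+1}+(\alpha-1)\gamma_\tau(1)-\gamma_{\tau+1}(1)\ln\alpha+\alpha\epsilon\,\E\rho_\tau+\frac{M}{\epsilon n}.
\]

\textit{Stage 3: Summing over the rounds.} We have $0\leq\gamma_\tau(1)\leq M$, $\alpha-1\geq\ln\alpha$ and $(\alpha-1)M=\alpha$. So the terms involving $\gamma$ sum over $\tau=1,\dots,T$ to at most
\[
(\alpha-1)M+(T-1)(\alpha-1-\ln\alpha)M=\alpha T-(T-1)M\ln\alpha.
\]
Summing the inequality of Stage 2 and dividing by $M$ therefore gives
\[
(T-1)\ln\alpha\leq\ln\frac1\epsilon+\frac{\epsilon R}{M-1}+\frac{T}{\epsilon n}.
\]
Here $\ln(1/\epsilon)=(T-1)\ln\alpha-2$ and $T/(\epsilon n)\leq1$. Hence $R\geq(M-1)/\epsilon$, which proves the theorem.
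\end{IEEEproof}

\section{A Secretive Coded Caching Scheme with Key Recycling}
\label{sec4}
We now turn Example \ref{exm1} into a scheme, which we call $SCC_{recycle}$. The use of shares and keyed sums follows \cite{RPKP}, and the sizes of the parts follow the decentralised placement of \cite{MaN2}. The idea of matching keys according to the set of authorised users is borrowed from amortised conditional disclosure of secrets \cite{AARV,AA}, where it serves a single disclosure. Here the cached shares also let the idle users recover keys for the next round.

Fix integers $g>b\geq1$ and a rational $p\in(0,1)$. Put
\[
\mu=\frac gb,\qquad\beta=\frac{g}{g-b}=\frac{\mu}{\mu-1},\qquad q_\tau=p\,\beta^{\tau-T}\quad(\tau\in[T]).
\]
For $A\subseteq[K]$ let $\pi_q(A)=q^{|A|}(1-q)^{K-|A|}$. A file consists of $L$ symbols of a sufficiently large field of characteristic two. Only finitely many rational multiples of $L$ occur below, and we choose $L$ so that all of them are integers.

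\textit{Shares:} Each file is encoded, independently of the others, into $L/(1-p)$ shares of one symbol. The shares are the values at distinct points of a polynomial whose $pL/(1-p)$ lowest coefficients are uniformly random and whose next $L$ coefficients are the file. All the shares together determine the file, and any $pL/(1-p)$ of them are independent of it. For each $B\subseteq[K]$, a fraction $\pi_p(B)$ of the shares of each file is cached by exactly the users in $B$. So each user caches a fraction $p$ of the shares of each file.

\begin{definition}[Key pool]
A key pool of density $q$ consists of $\mu L/q$ independent uniform symbols, called keys. Each key has a \textit{holder set}, and a fraction $\pi_q(A)$ of the keys has holder set $A$. Each user is thus a holder of $\mu L$ keys.
\end{definition}

In the placement phase the server generates a pool of density $q_1$, independent of the shares, and gives each key to its holders. The cache size is $\mu+Np/(1-p)$. Round $\tau$ will start with a pool of density $q_\tau$. The next lemma provides the sums of shares to be delivered.

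\begin{lemma}
\label{lem:packets}
Let $q=q_\tau$ and $U=U_\tau$. There are $L/q$ packets, a fraction $\pi_q(A)$ of which have label $A$, with the following properties.
\begin{enumerate}
\item A packet with label $A$ equals $\sum_{k\in A\cap U}s_k$, where $s_k$ is a share of $W_{d_k}$ cached by all users of $A\backslash k$.
\item For $k\in U$, every share of $W_{d_k}$ not cached by $k$ occurs as $s_k$ in some packet.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Recall that $q\leq p$. For $A\subseteq C\subseteq[K]$, create $\frac Lq\,q^{|A|}(p-q)^{|C\backslash A|}(1-p)^{K-|C|}$ packets of type $(A,C)$ and label $A$, where $0^0=1$. Summing over $C$ gives $\frac Lq\pi_q(A)$. Now fix $k\in U$ and $C\ni k$. The number of packets of the types $(A,C)$ with $k\in A$ is
\[
L\,p^{|C|-1}(1-p)^{K-|C|}=\frac{L}{1-p}\,\pi_p(C\backslash k).
\]
This is the number of shares of $W_{d_k}$ cached by exactly $C\backslash k$. Assign these shares bijectively to these packets as their terms $s_k$.
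\end{IEEEproof}

\textit{Grouping the keys:} Let $\tau<T$, $q=q_\tau$ and $U=U_\tau$, so that $\beta q\leq p$. Consider random sets $B,A_1,\dots,A_g$, where $B$ has distribution $\pi_{\beta q}$ and, independently for each user:
\begin{itemize}
\item a user outside $B$ lies in none of the sets $A_i$;
\item a user in $B\backslash U$ lies in exactly $g-b$ of them, chosen uniformly;
\item a user in $B\cap U$ lies in all of them with probability $1/\beta$, and otherwise in none.
\end{itemize}
Since $(g-b)/g=1/\beta$, every $A_i$ has distribution $\pi_q$. So the pool can be partitioned into $L/(bq)$ groups $(\kappa_1,\dots,\kappa_g)$ as follows. Each group has a type $(B,A_1,\dots,A_g)$, the key $\kappa_i$ has holder set $A_i$, and the fraction of groups of each type equals the probability of that type. The partition is fixed by a public rule.

The first $b$ positions of the groups contain $\frac Lq\pi_q(A)$ keys with holder set $A$. Match them bijectively with the packets of label $A$. In a given group, let $P_i$ be the packet matched with $\kappa_i$ for $i\leq b$, and put $P_i=0$ for $i>b$.

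\textit{Delivery:} Let $\Gamma$ be a $b\times g$ Vandermonde matrix, so that any $b$ of its columns are independent.
\begin{itemize}
\item In round $\tau<T$, for each group, the server transmits the $b$ symbols $\Gamma y$, where $y_i=\kappa_i+P_i$ for $i\in[g]$. It discards $\kappa_1,\dots,\kappa_b$. The keys $\kappa_{b+1},\dots,\kappa_g$ enter the next pool with the new holder set $B$.
\item In round $T$, the server transmits $\kappa+P$ for each packet $P$, using a separate key $\kappa$ whose holder set is the label of $P$.
\end{itemize}
The next pool has $(g-b)L/(bq)=\mu L/(\beta q)$ keys, and its holder sets have distribution $\pi_{\beta q}$. It is therefore a pool of density $q_{\tau+1}$. A user who has already been served may be listed as a holder of a key that it does not know. This does no harm, as it makes no further demand.

\begin{theorem}
\label{thm:scheme}
For all $N,K,T$, all rational $\mu>1$ and all rational $p\in(0,1)$, $SCC_{recycle}$ is a linear secretive scheme with
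\[
M=\mu+\frac{Np}{1-p},\qquad R=\frac{\mu-1}{p}\left(\Big(\frac{\mu}{\mu-1}\Big)^T-1\right).
\]
\end{theorem}
\begin{IEEEproof}
Round $\tau$ uses $L/q_\tau$ symbols, and $\sum_\tau1/q_\tau=(\beta^T-1)/(p(\beta-1))$. This is the stated rate.

\textit{Decoding:} We show by induction that an idle user knows every key of the current pool of which it is a holder. Let $j$ be idle after round $\tau<T$, and consider a group with $j\in B$. Then $j$ lies in $g-b$ of the sets $A_i$. For each such $i$ it knows $\kappa_i$. It also knows $P_i$, by the first property in Lemma \ref{lem:packets}, because $j\notin U$. So it knows $g-b$ coordinates of $y$, and it finds the other $b$ from $\Gamma y$. In particular it learns $\kappa_{b+1},\dots,\kappa_g$.

Now let $k\in U_\tau$, and consider a packet whose label contains $k$. If $\tau<T$, then $k$ lies in all the sets $A_i$ of the group of this packet. It removes the keys from $\Gamma y$ and solves for $P_1,\dots,P_b$. If $\tau=T$, it removes the single key. In both cases it cancels the other terms of the packet using its cache, and obtains $s_k$. By Lemma \ref{lem:packets} it then has all the shares of $W_{d_k}$.

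\textit{Secrecy:} Fix a demand sequence and a user $j$. Enlarge the view of $j$ by giving it, from every pool formed so far, all keys of which it is listed as a holder. Let $\sigma_\tau$ consist of the shares cached by $j$ and, if $j$ has made its demand by round $\tau$, all shares of $W_{d_j}$. Condition on the values of all shares of all files. We prove two claims by induction on $\tau$.
\begin{enumerate}
\item[(i)] The distribution of the enlarged view after round $\tau$ depends only on $\sigma_\tau$.
\item[(ii)] For $\tau<T$, given this view, the keys of the next pool of which $j$ is not a holder are independent and uniform.
\end{enumerate}
Both hold for $\tau=0$. Different groups use disjoint keys, so by (ii) for the previous round we may treat the groups of a round $\tau<T$ separately. There are three cases.

\textit{Case 1: $j$ lies in no $A_i$.} All $g$ keys are uniform given the earlier view. The map from them to $(\Gamma y,\kappa_{b+1},\dots,\kappa_g)$ is a bijection, so this vector is uniform. If $j\in B$, the whole vector is added to the view. If $j\notin B$, only $\Gamma y$ is added, and the surviving keys remain independent and uniform.

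\textit{Case 2: $j\in B\backslash U$.} The $b$ keys not held by $j$ are uniform, and their columns of $\Gamma$ are independent. So $\Gamma y$ is uniform given the earlier view. As in the proof of decoding, the surviving keys are functions of $\Gamma y$, the keys held by $j$ and its cached shares.

\textit{Case 3: $j\in U$ and $j$ lies in all $A_i$.} All $g$ keys are already in the view. Each $P_i$ is a sum of cached shares and a share of $W_{d_j}$. So $\Gamma y$ is a function of the earlier view and $\sigma_\tau$.

In every case, the new part of the view is generated from the earlier view, $\sigma_\tau$ and independent uniform symbols. This proves (i). The keys in (ii) come only from Case 1 with $j\notin B$, which proves (ii). In round $T$, a symbol $\kappa+P$ is uniform if $j$ is not a holder of $\kappa$. Otherwise it is a function of the earlier view and $\sigma_T$. So (i) holds there too.

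By (i), the files, $\sigma_\tau$ and the view form a Markov chain in this order. By the choice of the shares, $\sigma_\tau$ is independent of the collection of all files not demanded by $j$ so far. This proves (\ref{sec}) and (\ref{idle}).
\end{IEEEproof}

\begin{remark}
An idle user need not store past transmissions. Between rounds it keeps only its shares and its current keys, which occupy $MF$ bits. For $T=1$ and $\mu\to1$, Theorem \ref{thm:scheme} gives $R=1+N/(M-1)$, the many-user rate of \cite{RPKP}.
\end{remark}

\begin{example}
Let $g=2$, $b=1$ and $p=1/(N+1)$. Every transmission before the last round then has the form of Example \ref{exm1}. Caches of three files serve any number of users over $T$ rounds, with total rate $(N+1)(2^T-1)$.
\end{example}

\begin{corollary}
\label{cor:main}
Fix $N\geq1$ and $M>1$.

(a) As $K,T\to\infty$, we have $R^{lin}(K,T)=\min\{K,\alpha^T\}^{1+o(1)}$.

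(b) Let $K\to\infty$. If $T\leq(1-\delta)\log_\alpha K$ for a fixed $\delta\in(0,1)$, then $R^*(K,T)\leq K^{1-\delta+o(1)}$. If $T/\log K\to\infty$, then $R^*(K,T)/K\to1$.
\end{corollary}
\begin{IEEEproof}
Given $\eta>0$, choose a rational $\mu\in(1,M)$ with $\mu/(\mu-1)\leq\alpha^{1+\eta}$, and a rational $p>0$ with $Np/(1-p)\leq M-\mu$. Theorem \ref{thm:scheme} gives $R^{lin}=O(\alpha^{(1+\eta)T})$, uniformly in $K$. Since also $R^{lin}\leq K$, the upper bounds in (a) and (b) follow.

For the lower bound in (a), apply Theorem \ref{thm:linear} with the largest $T'\leq T$ such that $T'^2\alpha^{T'}\leq K$. Either $T'=T$, or $\alpha^{T'}>K/(\alpha(T'+1)^2)=K^{1-o(1)}$. The last claim of (b) follows from Theorem \ref{thm:general} with $\min\{T,K\}$ rounds.
\end{IEEEproof}

\section{The Saving over a Large Number of Rounds}
\label{sec5}
We finally show that the term $M/\sqrt T$ in Theorem \ref{thm:general} is of the right order. The scheme serves pairs of users with a common demand by one transmission, using the pairwise keys of Blom \cite{Blom}.

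\begin{theorem}
\label{thm:pair}
If $M\geq3$ and $K\geq8NT$, then
\[
R^{lin}(K,T)\leq K\left(1-\frac{1}{1000}\min\Big\{1,\frac{M}{\sqrt{NT}}\Big\}\right).
\]
\end{theorem}
\begin{IEEEproof}
Put
\[
r=\lfloor M\rfloor-1,\qquad c=\binom r2,\qquad s=\Big\lfloor\frac{K}{4NT}\Big\rfloor,\qquad u=\max\big\{s,\lceil\sqrt{Ks}/r\rceil\big\}.
\]
Then $r\geq M/2$, $c\geq r^2/4$ and $s\geq\max\{2,K/(8NT)\}$.

Let $\Sigma$ be a symmetric $r\times r$ matrix. We choose vectors $v_1,\dots,v_K$ of length $r$ with the following property. For every user $i$ and every family of at most $c$ disjoint pairs $\{j,k\}$ not containing $i$, the entries of $\Sigma v_i$ and the values $v_j^{\top}\Sigma v_k$ are linearly independent forms in $\Sigma$. Any one such condition is met by taking $v_i$ to be the unit vector $e_r$ and giving the pairs distinct values $(e_a,e_{a'})$ with $a\leq a'<r$. So each condition follows from the nonvanishing of a nonzero polynomial in the vectors. Over a large enough field, all of them can be met together.

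\textit{Placement:} A file has one symbol for each map $\omega:[K]\to[u]$. For each $\omega$ and each $z\in[u]$, draw an independent uniform symmetric matrix $\Sigma_{\omega,z}$. For each $\omega$, user $k$ caches $\Sigma_{\omega,\omega(k)}v_k$ and one private key. The cache size is $r+1\leq M$.

\textit{Delivery:} In round $\tau$, for each $(\omega,z)$, form as many disjoint pairs $\{j,k\}\subseteq U_\tau$ with $\omega(j)=\omega(k)=z$ and $d_j=d_k$ as possible, subject to a limit of $c$ pairs for $(\omega,z)$ over all rounds. For each pair, send symbol $\omega$ of the common file plus $v_j^\top\Sigma_{\omega,z}v_k$. Both users can compute this key. Every unpaired user of $U_\tau$ is sent its symbol under its private key. By the choice of the vectors, the keys of all transmissions not meant for a user are independent and uniform given its cache. So the scheme is secretive.

\textit{Rate:} If at most $K/2$ users make demands, the total rate is at most $K/2$. Otherwise, sort these users into at most $NT$ classes by round and demand. Cut each class into blocks of $s$ users, ignoring remainders. Fewer than $sNT\leq K/4$ users are ignored, so there are at least $K/(4s)$ blocks.

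Fix $z$ and let $\omega$ be uniformly random. Let $\xi$ be the number of blocks containing at least two users with $\omega(k)=z$. At least $\min\{c,\xi\}$ pairs are formed for $(\omega,z)$. The blocks contribute to $\xi$ independently. As $s\leq u$, each does so with probability at least $\binom s2u^{-2}(1-1/u)^{s-2}\geq s^2/(11u^2)$. Hence $\xi$ stochastically dominates a binomial variable $\xi'$ with mean $\nu=Ks/(44u^2)$, and $\nu\leq r^2/44\leq c$.

For every integer $x\geq0$ we have $\min\{c,x\}\geq x-x(x-1)/(2c)$. Therefore
\[
\E\min\{c,\xi\}\geq\E\min\{c,\xi'\}\geq\nu-\frac{\nu^2}{2c}\geq\frac\nu2.
\]
Each pair saves one symbol. Summing over $z$, the total rate is at most $K-u\nu/2=K-Ks/(88u)$. Finally, $u\leq\max\{s,2\sqrt{Ks}/r\}$ gives
\[
\frac su\geq\min\Big\{1,\frac r2\sqrt{\frac sK}\Big\}\geq\min\Big\{1,\frac{M}{4\sqrt{8NT}}\Big\},
\]
and $88\cdot4\sqrt8<1000$.
\end{IEEEproof}

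\begin{remark}
For $M\geq3$ and $K\geq8NT$, Theorems \ref{thm:general} and \ref{thm:pair} determine the saving $1-R^*/K$ of arbitrary schemes within a factor $O(\sqrt{N\log K})$. We have not determined the exact exponent of arbitrary schemes. For fixed $N$ and $M>1$, the exponential growth rate in $T$ of $\sup_KR^*(K,T)$ lies between $(\ln2)/(144M^2)$ and $\ln\frac{M}{M-1}$, and we have shown the upper value to be exact only for linear schemes. Both of our schemes also use files whose length is at least exponential in $K$.
\end{remark}

\end{document}
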